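\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{A Short Proof of the Limit Theorems for\\
Density-valued VAR Models with Latent Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the two limit theorems of Matsuda and Haddad (2026) for the least-squares estimator of a density-valued vector autoregression with latent factors. With \(N\) coordinates and \(T_0\) periods, these theorems assert the rate \(\sqrt{NT_0}\) when \(N/T_0\to\rho\ge0\), and asymptotic normality when \(\rho=0\). We derive both, as stated, from one deterministic inequality, obtained by comparing two values of the criterion and combining the two first-order conditions. The remaining work consists of second-moment calculations. No rotation matrix, perturbation theory, or random matrix theorem is used. The proof also shows that the covariance-summability assumption of the original paper is unnecessary when \(\rho>0\). As printed, that assumption forces the average noise variance to vanish. If it is weakened to its time-averaged form, both theorems fail for \(\rho=0\) because of a bias of order \(1/N\), and we give the expansion that replaces them.
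\end{abstract}

\section{Introduction}
\label{sec:intro}

A density-valued vector autoregression (VAR) describes how the distributions observed in several regions predict one another. \citet{MH2026} introduced such a model to study viral-load distributions in Brazil. They encode each density by \(J\) spline coordinates, absorb nationwide movements into latent factors, and test the VAR coefficients to obtain a directed network. The tests rest on two theorems about the least-squares estimator \(\hat\beta\), one on its rate of convergence and one on its limiting distribution.

The difficulty in these theorems is that the coefficients and the loadings are estimated jointly, so the error in each enters the equation for the other. The regressors are also lagged outcomes, and hence depend on earlier errors.

Two methods are available for this problem. \citet{Bai2009} expands the estimated eigenvectors around a rotated version of the true ones and follows eight terms through the normal equations. \citet{MH2026} take this route, with thirteen auxiliary results. \citet{MW2015,MW2017} instead expand the profiled criterion in a power series, using the perturbation theory of linear operators. Section~\ref{sec:lit} discusses both methods.

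In this paper, we expand neither the eigenvectors nor the eigenvalues. Let \(\eta\) be the size of the sample cross-moments of the errors with the regressors, with the common component, and with themselves. Comparing the criterion at the estimator and at the truth shows that the errors in \(\hat\beta\) and in the loading projector are both \(O(\eta)\). The first-order condition for the loadings then evaluates the one difficult term of the normal equations up to \(O(\eta^2)\), in a single line. This argument is deterministic, and bounding \(\eta\) requires only variances of sums of orthogonal terms.

We obtain three results. First, we prove both theorems of \citet{MH2026} under their assumptions and over their whole range of \(\rho\). The proof, given in full in the Appendix, consists of one proposition and two moment lemmas. Second, the same argument gives an expansion of \(\hat\beta\) without their covariance-summability condition, Assumption~C(vi), so that this condition can be dropped when \(\rho>0\). Third, we show by an example that the time-averaged form of C(vi), which is all that the original proof invokes, is insufficient when \(\rho=0\).

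\section{Related Work}
\label{sec:lit}

\subsection{Eigenvector expansions}

The estimator and its identification condition come from \citet{Bai2009}. So does the idea of proving consistency by comparing criterion values and projecting out the true factors. Our first step is a quantitative form of that comparison, which yields rates for the coefficients and the loading space at once. Bai also found that correlation and heteroskedasticity of the errors produce biases of orders \(1/N\) and \(1/T_0\). The bias in Theorem~\ref{thm:expansion} is the first of these, written for the present model.

\citet{BaiNg2020} simplify the theory of factor models without regressors by scaling the data matrix and bounding the Gram matrix of the errors as a whole. We use both devices, but not their rotation matrices. \citet{BG2020} analyze two-step estimators under conditions on the accuracy of a separate first step. In our setting the two estimation problems are solved simultaneously.

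\subsection{Perturbation of the profiled criterion}

The closest results are those of \citet{MW2015,MW2017}, who allow lagged dependent variables and also separate a matrix expansion from the probabilistic analysis. The vectors \(S\) and \(q\) below correspond to the first-order term and one of the three second-order terms of their approximate score. We follow them in bounding traces by rank times operator norm.

Our derivation replaces their infinite series and its remainder estimates by a finite identity. It also avoids their assumption that the error matrix has operator norm \(O_p(\sqrt{N+T_0})\), which Assumptions~C(i)--(v) below do not imply. For instance, when \(N=T_0\), that bound fails for standard Gaussian vectors multiplied by independent standard Gaussian scalars, because the longest column is already too long.

\section{Method}
\label{sec:met}

\subsection{Model description}

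The theory concerns only the whitened coordinates of the densities, so we start from these and omit the tildes used by \citet{MH2026}. There are \(C\) units, each with a coordinate vector \(Y_{t,c}\in\mathbb R^J\). Put \(N=CJ\) and \(T_0=T-p\). The stacked vector \(Y_t\in\mathbb R^N\) satisfies
\begin{equation}
Y_t=\sum_{j=1}^p(V_j^0\otimes I_J)Y_{t-j}+\Lambda_0f_t^0+\varepsilon_t
=W_t\beta_0+\Lambda_0f_t^0+\varepsilon_t,
\qquad t=p+1,\ldots,T.
\label{eq:model}
\end{equation}
Here \(\Lambda_0\) is \(N\times r\), and \(\beta_0\in\mathbb R^m\), \(m=pC^2\), lists the entries of the matrices \(V_j^0\). The column of \(W_t\) belonging to entry \((c,d)\) of \(V_j^0\) is \(e_c\otimes Y_{t-j,d}\), where \(e_c\) is a coordinate vector.

Sums over time run from \(p+1\) to \(T\), and limits are taken as \(N,T_0\to\infty\) with \(C,p,r\) fixed. The initial values satisfy \(\Ex\|Y_t\|^2=O(N)\) for \(t\le p\). This convention is implicit in \citet{MH2026}, being the case \(t=p+1\) of the bound \(\Ex\|W_t\|_F^2=O(N)\) used throughout their proofs.

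\subsection{Estimation}

Let \(\mathcal F=\{\Lambda\in\mathbb R^{N\times r}:\Lambda'\Lambda=NI_r\}\) and \(M_\Lambda=I_N-\Lambda\Lambda'/N\). The estimator \((\hat\beta,\hat\Lambda)\) is any minimizer over \(\mathbb R^m\times\mathcal F\) of
\[
Q(\beta,\Lambda)=\sum_t\|M_\Lambda(Y_t-W_t\beta)\|^2 .
\]

We write \(\|\cdot\|\) for the Euclidean or operator norm, \(\ip AB=\tr(AB')\) for the inner product of the Frobenius norm \(\|\cdot\|_F\), and \(A^+\) for the Moore--Penrose inverse. With \(n=\sqrt{NT_0}\) and \(F_0=(f_{p+1}^0,\ldots,f_T^0)'\), define the \(N\times T_0\) matrices
\[
\Gamma=\frac{\Lambda_0F_0'}{n},\qquad
E=\frac{(\varepsilon_{p+1},\ldots,\varepsilon_T)}{n},\qquad
X(b)=\sum_{k=1}^m b_kX_k=\frac{(W_{p+1}b,\ldots,W_Tb)}{n}.
\]
In this notation,
\begin{equation}
n^{-2}Q(\beta_0+b,\Lambda)=\|M_\Lambda(\Gamma+E-X(b))\|_F^2 .
\label{eq:criterion}
\end{equation}
The projectors onto the column and row spaces of \(\Gamma\), and their complements, are
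\[
P=\Gamma\Gamma^+,\qquad P_F=\Gamma^+\Gamma,\qquad M=I_N-P,\qquad M_F=I_{T_0}-P_F .
\]

\subsection{Asymptotic Theory}
\label{sec:asympt}

The following conditions are those of \citet{MH2026}, with their labels. The letter \(K\) denotes a finite constant. Define
\[
a_{ts}=f_t^{0\prime}\Big(\frac{F_0'F_0}{T_0}\Big)^{-1}f_s^0,\quad
Z_t(\Lambda)=M_\Lambda\Big(W_t-\frac1{T_0}\sum_sa_{ts}W_s\Big),\quad
D(\Lambda)=\frac1{n^2}\sum_tZ_t(\Lambda)'Z_t(\Lambda).
\]
We write \(Z_t^0\) and \(D\) for their values at \(\bar\Lambda_0=\Lambda_0(\Lambda_0'\Lambda_0/N)^{-1/2}\in\mathcal F\).

\paragraph{Assumption A (Stability and identification).}
\begin{enumerate}[(i)]
\item \(\sum_{j=1}^p\|V_j^0\|\le\kappa\) for a fixed \(\kappa\in(0,1)\).
\item For some \(c_0>0\), \(\inf_{\Lambda\in\mathcal F}\lambda_{\min}(D(\Lambda))\ge c_0\) with probability tending to one.
\end{enumerate}

\paragraph{Assumption B (Strong factors).}
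The matrices \(F_0\) and \(\Lambda_0\) are nonrandom, their rows have norm at most \(K\), and \(F_0'F_0/T_0\) and \(\Lambda_0'\Lambda_0/N\) have positive definite limits.

\paragraph{Assumption C (Errors).}
For some \(\delta>0\) and all \(i,t\):
\begin{enumerate}[(i)]
\item \(\Ex|\varepsilon_{it}|^{4+\delta}\le K\).
\item The vectors \(\varepsilon_t\) are independent, with mean zero and covariance matrices \(\Sigma_t\).
\item \(\|\Sigma_t\|\le K\).
\item \(\sum_j|\Sigma_t(i,j)|\le K\).
\item \(\Ex|u'\varepsilon_t|^{4+\delta}\le K\) and \(\Ex[(u'\varepsilon_t)^2(v'\varepsilon_t)^2]\le K\) for nonrandom unit vectors \(u,v\).
\item For every nonrandom array with \(|c_{ts}|\le1\), the vectors \(\xi_t=\sum_sc_{ts}W_s'\varepsilon_t\) satisfy
\[
\sum_{t,u}|\Ex(\xi_t'\xi_u)|\le KNT_0 .
\]
\end{enumerate}

\paragraph{Assumption D (Predetermined regressors).}
\(\Ex(\varepsilon_t\mid Y_s,\ s<t)=0\).

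\paragraph{Assumption E (Limits for the score).}
For a positive definite \(D_0\) and some \(\Omega_0\),
\[
D\xrightarrow{p}D_0,\qquad
\frac1{n^2}\sum_tZ_t^{0\prime}\Sigma_tZ_t^0\xrightarrow{p}\Omega_0,\qquad
\frac1n\sum_tZ_t^{0\prime}\varepsilon_t\xrightarrow{d}\mathcal N(0,\Omega_0).
\]

The first two statements below are Theorems~3.1 and~3.2 of \citet{MH2026}.

\begin{theorem}[Rate of convergence]
\label{thm:rate}
Under Assumptions~A--D, if \(N/T_0\to\rho\in[0,\infty)\), then
\[
\sqrt{NT_0}\,(\hat\beta-\beta_0)=O_p(1).
\]
\end{theorem}

\begin{theorem}[Asymptotic normality]
\label{thm:normal}
Under Assumptions~A--E, if \(N/T_0\to0\), then
\[
\sqrt{NT_0}\,(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N\big(0,D_0^{-1}\Omega_0D_0^{-1}\big).
\]
\end{theorem}

Our proof gives a third statement as well. Let \(\bar X_k\) be the nonrandom value taken by \(X_k\) when all errors and initial values are set to zero, and put
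\[
\bar\Sigma=\frac1{T_0}\sum_t\Sigma_t,\qquad
\mu_k=\ip{M\bar X_k\Gamma^+}{\bar\Sigma},\qquad k=1,\ldots,m.
\]

\begin{theorem}[Expansion without C(vi)]
\label{thm:expansion}
Under Assumptions~A, B, C(ii), C(iii), and C(v), we have \(\mu=O(1)\) and
\[
\hat\beta-\beta_0
=D^{-1}\Big(\frac1{NT_0}\sum_tZ_t^{0\prime}\varepsilon_t-\frac{\mu}{N}\Big)
+O_p\Big(\frac1{T_0}+\frac1{N^2}\Big).
\]
If \(N/T_0\to\rho\in(0,\infty)\), the conclusion of Theorem~\ref{thm:rate} holds. If Assumption~E holds, \(N/T_0\to0\), and \(T_0/N^3\to0\), the conclusion of Theorem~\ref{thm:normal} holds with \(\hat\beta\) replaced by \(\hat\beta+D^{-1}\mu/N\).
\end{theorem}

All three theorems follow from the deterministic expansion in Proposition~\ref{prop:expansion}. Lemma~\ref{lem:moments} bounds its terms, and Lemma~\ref{lem:small} shows that C(vi) removes the bias. The bias also vanishes whenever \(M\bar\Sigma P=0\), for example when \(\bar\Sigma\) is a multiple of the identity. The remainder of order \(1/T_0\) contains the dynamic bias of \citet{Nickell1981}.

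\paragraph{Remark on Assumption C(vi).}
There is no factor \(1/T_0\) in the definition of \(\xi_t\), here or in the original statement, and this makes the condition very strong. Lemma~\ref{lem:small} shows that it forces \(\sum_t\tr\Sigma_t=O(n)\), so the average error variance is \(O(1/n)\). Since stability and the boundedness of \(a_{ts}\) give \(\sup_t\Ex\|Z_t^0\|_F^2=O(N)\), the second matrix in Assumption~E has expected trace \(O(N/n)\). Thus \(\Omega_0=0\) in Theorem~\ref{thm:normal}. The next section shows that inserting the factor \(1/T_0\) makes Theorems~\ref{thm:rate} and~\ref{thm:normal} false for \(\rho=0\). For errors of constant size, Theorem~\ref{thm:expansion} is the statement that applies.

\section{Counterexample study}
\label{sec:example}

This section explains why the case \(\rho=0\) needs more than the time-averaged form of C(vi). It is not used in the proofs of the theorems. Let C(vi\('\)) be the weaker condition in which the bound is required only for arrays with \(|c_{ts}|\le1/T_0\) and for the array \(c_{ts}=\mathbf 1\{t=s\}\). Up to a constant factor, these include all arrays to which \citet{MH2026} apply C(vi).

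\subsection{Data-generating process}

Take \(C=2\), \(p=r=1\), \(V_1^0=0\), \(\Lambda_0=\mathbf 1_N\), and \(f_t^0=(-1)^t\). For \(t\ge1\), let
\begin{equation}
Y_t=(-1)^t\mathbf 1_N+\varepsilon_t,\qquad
\varepsilon_t\ \text{i.i.d.}\ \mathcal N(0,\Sigma),\qquad
\Sigma=\diag(\sigma_1^2I_J,\sigma_2^2I_J),
\label{eq:dgp}
\end{equation}
with \(\sigma_1^2=1\) and \(\sigma_2^2=2\). The regressors are indexed by \(k=(c,d)\).

\subsection{Verification and results}

\begin{proposition}
\label{prop:example}
Let \(N/T_0\to0\). The process \eqref{eq:dgp} satisfies Assumptions~A--E with C(vi\('\)) in place of C(vi), and
\[
N\hat V_1\xrightarrow{p}\begin{pmatrix}-1/2&-1/4\\ 1/2&1/4\end{pmatrix}.
\]
In particular, \(\sqrt{NT_0}\,\|\hat\beta-\beta_0\|\to\infty\) in probability.
\end{proposition}

\begin{proof}
Assumptions~A(i), B, C(i)--(v), and D are immediate.

\medskip\noindent\textbf{Step 1 (Identification).}
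Let \(H_k\) have columns \(n^{-1}e_c\otimes\varepsilon_{t-1,d}\). Since \(f_{t-1}^0=-f_t^0\), we have \(X_kM_F=H_kM_F\). The lagged error matrix has the same law as \(E\), so Lemma~\ref{lem:moments}(i) gives
\[
\sup_{\Lambda\in\mathcal F}\|M_\Lambda X_kM_F-H_k\|_F\le2\|H_k\|=o_p(1).
\]
The law of large numbers for \(\ip{H_k}{H_l}\) and \(\ip{H_k}{\Sigma H_l}\) now yields A(ii) and the first two limits in Assumption~E, with
\[
D_0=\diag(\sigma_d^2/2)_{(c,d)},\qquad
\Omega_0=\diag(\sigma_c^2\sigma_d^2/2)_{(c,d)}.
\]

\medskip\noindent\textbf{Step 2 (The score).}
Coordinate \(k\) of \(n^{-1}\sum_tZ_t^{0\prime}\varepsilon_t\) equals
\[
n\ip{H_k}{E}-n\ip{PH_k}{E}-n\ip{MH_kP_F}{EP_F}.
\]
The second term is \(o_p(1)\) by \eqref{eq:orthogonal}, as \(\Ex\|PH_k\|_F^2=O(1/N)\). The third is \(O_p(n/T_0)=o_p(1)\), as \(\Ex\|H_kP_F\|_F^2\) and \(\Ex\|EP_F\|_F^2\) are \(O(1/T_0)\). The first is
\[
N^{-1/2}\sum_{i=1}^J\Big(T_0^{-1/2}\sum_t\varepsilon_{t-1,d,i}\,\varepsilon_{t,c,i}\Big).
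\]
Viewed as vectors indexed by \((c,d)\), the \(J\) summands are independent and centered, with covariance \(2\Omega_0\) and bounded fourth moments. Lyapunov's theorem gives the last limit in Assumption~E.

\medskip\noindent\textbf{Step 3 (Condition C(vi\('\))).}
For \(c_{ts}=\mathbf 1\{t=s\}\), the \(\xi_t\) are orthogonal with second moments \(O(N)\), which suffices. Now let \(|c_{ts}|\le1/T_0\) and fix \(t,u\). Coordinate \((c,d)\) of \(\xi_t\) is \(z_t'\varepsilon_{t,c}+w_t\), where \(z_t\) involves only errors at dates other than \(t,u\), and \(w_t\) is a quadratic form in \((\varepsilon_t,\varepsilon_u)\). Here \(\Ex\|z_t\|^2=O(N)\) and \(\Ex w_t^2=O(N^2/T_0^2)\). Decompose \(\xi_u\) likewise. Products of a linear and a quadratic term have mean zero by symmetry, and the two linear terms are orthogonal when \(t\ne u\). Hence
\[
|\Ex(\xi_t'\xi_u)|=O(N)\mathbf 1\{t=u\}+O(N^2/T_0^2),
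\]
and the sum over \(t,u\) is \(O(NT_0)\).

\medskip\noindent\textbf{Step 4 (The bias).}
Here \(\Gamma^+=\Gamma'\), so \(\bar X_k\Gamma^+=-(1-T_0^{-1})N^{-1}(e_c\otimes\mathbf 1_J)\mathbf 1_N'\). Also
\[
M(e_1\otimes\mathbf 1_J)=-M(e_2\otimes\mathbf 1_J)=\tfrac12(\mathbf 1_J',-\mathbf 1_J')'.
\]
Therefore \(\mu_{(1,d)}\to1/4\) and \(\mu_{(2,d)}\to-1/4\). Theorem~\ref{thm:expansion} and Step~2 give \(N(\hat\beta-\beta_0)=-D_0^{-1}\mu+o_p(1)\), which is the stated limit.
\end{proof}

The discrepancy with the original argument arises in the proof of the linear expansion in \citet[Proposition~7.9]{MH2026}. By the definitions given there, the term \(J_{8a}\) equals \(\tilde\zeta_{NT_0}/N\), but it is recorded as \(\tilde\zeta_{NT_0}/T_0\). After scaling, its coefficient should be \(\sqrt{T_0/N}\) in place of \(\sqrt{N/T_0}\).

\section{Conclusion}
\label{sec:conc}

The limit theorems for the density-valued VAR with latent factors follow from a criterion comparison, two first-order conditions, and second-moment bounds. The deterministic part of the argument does not use the autoregressive structure, so it applies to any least-squares regression with strong interactive effects that satisfies the same identification condition.

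The proof also identifies the role of Assumption~C(vi). It is unnecessary for the rate when \(N\) and \(T_0\) are comparable. When \(T_0\) is much larger than \(N\), it removes a bias that can otherwise dominate the sampling error. Tests in that regime with general errors of constant size would require an estimate of \(\mu\), which we have not studied.

\section{Appendix}

We first deduce the theorems from three auxiliary results, and then prove those results. Define
\[
A_k=X_k\Gamma^+,\qquad
S_k=\ip{MX_kM_F}{E},\qquad
q_k=\ip{MA_k}{EE'},
\]
\[
\eta=\|EE'\|+\|\Gamma E'\|+\sum_{k=1}^m\big(\|X_kE'\|+|\ip{MX_k}{E}|\big).
\]
The matrix \(A_k\) has rank at most \(r\), and \(A_kP=A_k\) and \(X_k=X_kM_F+A_k\Gamma\). We repeatedly use the following consequence of the singular value decomposition:
\begin{equation}
|\ip AB|\le\operatorname{rank}(A)\,\|A\|\,\|B\|.
\label{eq:trace}
\end{equation}

By Assumption~B, for large \(N\) and \(T_0\) the matrix \(\Gamma\) has rank \(r\), the norms \(\|\Gamma\|\) and \(\|\Gamma^+\|\) are bounded, \(M=M_{\bar\Lambda_0}\), and \(P_F=(a_{ts}/T_0)_{t,s}\). Thus \(M_\Lambda X(b)M_F\) has columns \(Z_t(\Lambda)b/n\), and
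\begin{equation}
b'D(\Lambda)b=\|M_\Lambda X(b)M_F\|_F^2,\qquad
D_{kl}=\ip{MX_kM_F}{X_l},\qquad
S=\frac1{n^2}\sum_tZ_t^{0\prime}\varepsilon_t .
\label{eq:dictionary}
\end{equation}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Assumptions~A(ii) and B, \eqref{eq:dictionary}, and Lemma~\ref{lem:moments}(i), the hypotheses of Proposition~\ref{prop:expansion} eventually hold with probability as close to one as desired, if \(L\) is large. Hence, without any use of C(vi),
\begin{equation}
\hat\beta-\beta_0=D^{-1}(S-q)+O_p(\eta^2),\qquad D^{-1}=O_p(1).
\label{eq:master}
\end{equation}
Lemmas~\ref{lem:moments}(i) and~\ref{lem:small} give \(\eta=O_p(T_0^{-1/2})\) and
\(|q_k|\le r\|A_k\|\,\|PE\|\,\|E\|=O_p(n^{-3/2})\). Therefore
\begin{equation}
n(\hat\beta-\beta_0)=D^{-1}nS+O_p\big(n^{-1/2}+\sqrt{N/T_0}\big).
\label{eq:linear}
\end{equation}
By Lemma~\ref{lem:moments}(ii), \(nS=O_p(1+\sqrt{N/T_0})\), so the right-hand side is \(O_p(1)\).
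\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
When \(N/T_0\to0\), the remainder in \eqref{eq:linear} is \(o_p(1)\). Assumption~E and Slutsky's theorem give the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Insert parts (i) and (iii) of Lemma~\ref{lem:moments} into \eqref{eq:master} to obtain the expansion. After multiplication by \(n\), the bias is \(O_p(\sqrt{T_0/N})\) and the remainder is \(O_p(\sqrt{N/T_0}+\sqrt{T_0/N^3})\). The two consequences follow from Lemma~\ref{lem:moments}(ii) and Assumption~E, respectively.
\end{proof}

\subsection{Auxiliary results}

\begin{proposition}[Deterministic expansion]
\label{prop:expansion}
Suppose that \(\Gamma\) has rank \(r\), that \(\eta\le1\), and that \(\|\Gamma\|\), \(\|\Gamma^+\|\), and all \(\|X_k\|_F\) are at most \(L\). Suppose also that \(\|b\|\le L\|M_\Lambda X(b)M_F\|_F\) for all \(b\in\mathbb R^m\) and \(\Lambda\in\mathcal F\). Then every minimizer of \(Q\) satisfies
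\[
D(\hat\beta-\beta_0)=S-q+O(\eta^2),
\]
with a constant depending only on \(L\), \(r\), and \(m\).
\end{proposition}

\begin{proof}
Order symbols for matrices refer to the operator norm. Put
\[
b=\hat\beta-\beta_0,\qquad
\hat M=M_{\hat\Lambda}=I_N-\hat P,\qquad
\Delta=\hat P-P,\qquad
R=E-X(b),\qquad
U=\Gamma+R .
\]
Then \(\hat M=M-\Delta\), and \(\Delta\) is symmetric, with rank at most \(2r\) and norm at most one.

\medskip\noindent\textbf{Step 1 (Criterion comparison).}
Let
\[
G=\hat M(\Gamma-X(b))=-MX(b)-\Delta(\Gamma-X(b)).
\]
Since \(GM_F=-\hat MX(b)M_F\), we have \(\|b\|\le L\|G\|_F\). Moreover,
\[
\|\Delta\|_F^2=2r-2\tr(\hat PP)=2\|\hat MP\|_F^2,\qquad
\hat MP=(G+\hat MX(b))\Gamma^+ .
\]
Thus \(\|b\|+\|\Delta\|=O(\|G\|_F)\). By \eqref{eq:criterion}, the inequality \(Q(\hat\beta,\hat\Lambda)\le Q(\beta_0,\bar\Lambda_0)\) reads \(\|G+\hat ME\|_F^2\le\|ME\|_F^2\). Expanding the square gives
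\[
\|G\|_F^2\le\ip{\Delta}{EE'}-2\ip GE
=\ip{\Delta}{EE'+2\Gamma E'-2X(b)E'}+2\ip{MX(b)}{E}.
\]
By \eqref{eq:trace}, the right-hand side is \(O(\eta(\|\Delta\|+\|b\|))=O(\eta\|G\|_F)\). Hence
\begin{equation}
\|b\|+\|\Delta\|=O(\eta).
\label{eq:first}
\end{equation}

\medskip\noindent\textbf{Step 2 (First-order condition for the loadings).}
By \eqref{eq:first} and the definition of \(\eta\),
\[
\Gamma R'=O(\eta),\qquad X_kR'=O(\eta),\qquad RR'=EE'+O(\eta^2).
\]
It follows that \(UR'=O(\eta)\), \(\Gamma U'=O(1)\), and \(\hat MUU'=-\Delta\Gamma U'+\hat MRU'=O(\eta)\).

Because \(\hat\Lambda\) minimizes \(\|M_\Lambda U\|_F^2\), its column space is spanned by eigenvectors of \(UU'\), and so \(\hat MUU'\hat P=0\). Together with \(\Gamma'=(U-R)'P\) and \(MU=MR\), this gives
\begin{equation}
\hat MU\Gamma'=-\hat MUU'\Delta+\Delta UR'P-MRR'P=-MEE'P+O(\eta^2).
\label{eq:key}
\end{equation}

\medskip\noindent\textbf{Step 3 (First-order condition for the coefficients).}
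Substitute \(X_k=X_kM_F+A_k\Gamma\) into the normal equation \(\ip{X_k}{\hat MU}=0\). Since \(UM_F=RM_F\), we obtain
\[
0=\ip{MX_kM_F}{R}-\ip{\Delta}{X_kR'-A_k\Gamma R'}+\ip{A_k}{\hat MU\Gamma'}.
\]
The first term is \(S_k-(Db)_k\). By \eqref{eq:trace} and Step~2, the second is \(O(\eta^2)\). By \eqref{eq:trace}, \eqref{eq:key}, and \(A_kP=A_k\), the third is \(-q_k+O(\eta^2)\).
\end{proof}

\begin{lemma}[Moment bounds]
\label{lem:moments}
Assumptions~A(i), B, C(ii), C(iii), and C(v) imply:
\begin{enumerate}[(i)]
\item \(\|X_k\|_F=O_p(1)\), \(\ \|EE'\|=O_p(N^{-1}+T_0^{-1/2})\), and \(\ \eta=\|EE'\|+O_p(T_0^{-1/2})\);
\item \(S=O_p(n^{-1}+T_0^{-1})\);
\item \(\mu=O(1)\) and \(q=\mu/N+O_p(T_0^{-1}+N^{-2})\).
\end{enumerate}
\end{lemma}

\begin{proof}
Call an \(N\times T_0\) matrix \(H\) predictable if its column \(h_t\) is a square-integrable function of the errors before date \(t\). The terms \(h_t'\varepsilon_t\) are then orthogonal in \(L^2\), and so are the terms \(h_t\varepsilon_t'\). Hence C(ii) and C(iii) give
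\begin{equation}
\Ex\ip HE^2\le\frac K{n^2}\,\Ex\|H\|_F^2,\qquad
\Ex\|HE'\|_F^2\le\frac K{T_0}\,\Ex\|H\|_F^2,\qquad
\Ex\|E\|_F^2\le K.
\label{eq:orthogonal}
\end{equation}
Similarly, for nonrandom unit vectors \(u,v\), C(ii) and C(v) give
\begin{equation}
\Ex\big(u'(EE'-\bar\Sigma/N)v\big)^2\le\frac{K}{N^2T_0}.
\label{eq:gram}
\end{equation}

The recursion \eqref{eq:model} is linear in its inputs and initial values, so
\[
X_k=\mathcal L_k(\Gamma+E)+X_k^{\mathrm{in}},\qquad \bar X_k=\mathcal L_k(\Gamma),
\]
where \(\mathcal L_k\) is a nonrandom linear map, \(\mathcal L_k(\Gamma+E)\) is predictable, and \(X_k^{\mathrm{in}}\) comes from the initial values. A solution \(y\) with input \(H\) and zero initial values satisfies \(\|y\|_F\le\kappa\|y\|_F+\|H\|_F\). Thus \(\mathcal L_k\) and its adjoint \(\mathcal L_k^*\) have norm at most \(1/(1-\kappa)\) with respect to \(\|\cdot\|_F\).

A solution with zero input satisfies \(\|y_t\|\le\kappa^{t/p-1}\max_{s\le p}\|y_s\|\), by induction. Column \(t\) of \(X_k^{\mathrm{in}}\) therefore has \(L^2\) norm \(O(\kappa^{t/p}T_0^{-1/2})\), while each column of \(E\) has \(L^2\) norm \(O(T_0^{-1/2})\). Applying Cauchy--Schwarz column by column, we get
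\begin{equation}
\|X_k^{\mathrm{in}}\|_F=O_p(T_0^{-1/2}),\qquad
\|X_k^{\mathrm{in}}E'\|+|\ip{MX_k^{\mathrm{in}}}{E}|=O_p(T_0^{-1}).
\label{eq:initial}
\end{equation}

\medskip\noindent\textbf{(i).}
Apply \eqref{eq:orthogonal} to \(\Gamma\), \(\mathcal L_k(\Gamma+E)\), and \(M\mathcal L_k(\Gamma+E)\), whose Frobenius norms are bounded in \(L^2\). With \eqref{eq:initial}, this gives \(\|X_k\|_F=O_p(1)\) and
\begin{equation}
\|\Gamma E'\|+\|X_kE'\|=O_p(T_0^{-1/2}),\qquad
\ip{MX_k}{E}=O_p(n^{-1}+T_0^{-1}).
\label{eq:cross}
\end{equation}
Summing \eqref{eq:gram} over pairs of coordinate vectors gives \(\|EE'-\bar\Sigma/N\|_F=O_p(T_0^{-1/2})\). Since \(\|\bar\Sigma\|\le K\), part (i) follows.

\medskip\noindent\textbf{(ii).}
Let \(\bar A_k=\bar X_k\Gamma^+\), which is nonrandom and bounded, and let \(g_j\) be column \(j\) of \(\Gamma^+\). Entry \((i,j)\) of \(\mathcal L_k(E)\Gamma^+\) equals \(\ip{\mathcal L_k^*(e_ig_j')}{E}\). By \eqref{eq:orthogonal},
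\[
\Ex\|\mathcal L_k(E)\Gamma^+\|_F^2=O\big(Nn^{-2}\|\Gamma^+\|_F^2\big)=O(T_0^{-1}).
\]
With \eqref{eq:initial}, this shows that \(A_k-\bar A_k\), which has rank at most \(r\), is \(O_p(T_0^{-1/2})\). Now
\[
S_k=\ip{MX_k}{E}-\ip{M\bar A_k\Gamma}{E}-\ip{M(A_k-\bar A_k)}{E\Gamma'},
\]
and each term is \(O_p(n^{-1}+T_0^{-1})\) by \eqref{eq:trace}, \eqref{eq:orthogonal}, and \eqref{eq:cross}.

\medskip\noindent\textbf{(iii).}
The bound \(\mu=O(1)\) follows from \eqref{eq:trace}. Next,
\[
q_k-\mu_k/N=\ip{M\bar A_k}{EE'-\bar\Sigma/N}+\ip{M(A_k-\bar A_k)}{EE'}.
\]
The first term is \(O_p(N^{-1}T_0^{-1/2})\), by \eqref{eq:gram} applied to the at most \(r\) pairs of singular vectors of \(M\bar A_k\). The second is \(O_p(T_0^{-1/2})\|EE'\|\). Both are \(O_p(T_0^{-1}+N^{-2})\).
\end{proof}

\begin{lemma}[Consequences of C(vi)]
\label{lem:small}
Under Assumptions~A(i) and B--D, if \(N=O(T_0)\), then
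\[
\sum_t\tr\Sigma_t=O(n),\qquad \|E\|_F^2=O_p(n^{-1}),\qquad \|PE\|=O_p(n^{-1}).
\]
\end{lemma}

\begin{proof}
Here \(N=O(n)\) and \(n=O(T_0)\). Assumption~C(vi) implies
\begin{equation}
\Ex\Big\|\sum_{t,s}c_{ts}W_s'\varepsilon_t\Big\|^2\le Kn^2
\qquad\text{whenever }|c_{ts}|\le1 .
\label{eq:cvi}
\end{equation}
Let \(\iota\in\mathbb R^m\) encode \(V_1=I_C\) and \(V_j=0\) for \(j>1\), so that \(W_{t+1}\iota=Y_t\). By Assumption~D, \(\Ex(Y_t'\varepsilon_t)=\tr\Sigma_t\). The choice \(c_{ts}=\mathbf 1\{s=t+1\}\) in \eqref{eq:cvi} therefore gives
\[
\sum_{t<T}\tr\Sigma_t=\iota'\,\Ex\sum_{t<T}W_{t+1}'\varepsilon_t=O(n).
\]
As \(\tr\Sigma_T\le KN\) and \(\Ex\|E\|_F^2=n^{-2}\sum_t\tr\Sigma_t\), the first two claims follow.

Averaging \eqref{eq:cvi} over all sign arrays \(c_{ts}=\pm1\) gives \(\sum_{t,s}\Ex\|W_s'\varepsilon_t\|^2\le Kn^2\), and hence \(\|X_k'E\|_F=O_p(n^{-1})\). For \(t<T\) we have \(\Lambda_0f_t^0=W_{t+1}\iota-W_t\beta_0-\varepsilon_t\). Treating the last row of \(\Gamma'E\) separately, we obtain
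\[
\|\Gamma'E\|_F\le\|X(\iota)'E\|_F+\|X(\beta_0)'E\|_F+\|E\|_F^2+n^{-1}\|\Lambda_0f_T^0\|\,\|E\|=O_p(n^{-1}),
\]
because \(n^{-1}\|\Lambda_0f_T^0\|=O(T_0^{-1/2})=O(n^{-1/2})\). The last claim follows from \(PE=(\Gamma^+)'\Gamma'E\).
\end{proof}

\end{document}
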